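# The Sample Complexity of Causal Discovery over Randomly Wired Clusters of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering is meant to make causal discovery feasible when variables are very numerous, but testing independence given a whole cluster is itself a high-dimensional problem. We determine how many observations are needed when the connections between clusters are random. We consider $k$ clusters of order $m\gtrsim\log k$ variables each, with an acyclic cluster graph of bounded degree. Each cluster is a Lipschitz function of Gaussian noise and has non-degenerate noise of its own. Mechanisms may be nonlinear if the wiring is Gaussian, and sparse if they are linear in the parents. We prove that the inner products between two observations, one per cluster, have approximately the covariance of a *scalar linear* structural equation model on the cluster graph. If that model is strongly faithful, $O(\sqrt{\log k})$ observations determine the Markov equivalence class of the cluster graph. This number does not grow with $m$, and it is the square root of what single variables require. If instead the edges are strong and a third-moment asymmetry holds, $O((m\log k)^{1/3})$ observations determine the graph with all its directions. For fixed margins and small error probability, neither rate can be improved.

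## 1 Introduction

Many causal questions concern groups of variables, such as gene sets or brain regions. Cluster DAGs (C-DAGs) represent relations between such groups [3], and Anand et al. [4] proposed learning them from conditional independences between clusters. Their aim is scalability, and their theory assumes that the independences are known. They identify the low power of tests over clusters as a limitation, and suggest multivariate methods, including the Mantel test, as a remedy. This leaves open whether clustering reduces the amount of *data* that discovery needs.

There is reason to doubt that it does. With $n$ observations and clusters of $m>n$ variables, regression on one conditioning cluster typically fits the data exactly and leaves no residual to test. The Mantel approach avoids this regression. It replaces each cluster by a similarity score for every pair of observations, and computes partial correlations between the scores.

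In general this approach tests the wrong hypothesis. Let clusters $X,Z,Y$ consist of $m$ independent triplets of standard Gaussian variables. Half of the triplets are chains $X_a\to Z_a\to Y_a$ with correlation $1/\sqrt2$ on each edge, and the others have no edges. Then $X\perp\!\!\!\perp Y\mid Z$. The inner-product similarities have correlation $1/4$ along each edge and $1/8$ between $X$ and $Y$. Their partial correlation given $Z$ is therefore $1/15$, which suggests a false edge.

The failure comes from alignment: $Y$ reads exactly those variables of $Z$ that $X$ affects. We show that random wiring removes the failure, even for nonlinear mechanisms with dense structure inside the clusters. Large clusters then become an advantage, because the roughly $n^2$ pairs of observations act like separate samples from a model with only $k$ variables.

**Summary of Contributions.** All upper bounds assume bounded degree, random wiring, the regularity conditions of Definition 2, and $m\gtrsim\log k$.

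1. In section 2, we prove that similarities satisfy an approximate linear Markov property on the C-DAG (Theorem 1).
2. In section 3, we learn the equivalence class of the C-DAG from $O(\sqrt{\log k})$ observations, assuming strong faithfulness of the similarities (Theorem 2). Assuming edge strength and asymmetry instead, we learn the C-DAG itself from $O((m\log k)^{1/3})$ observations (Theorem 3).
3. In section 4, we prove matching lower bounds for small error probability (Theorem 4). We also show that the dimension-free rate fails without random wiring (Proposition 2).

### 1.1 Related work and Preliminaries

The theory of discovery over groups mostly concerns what exact independence information implies [18, 26, 4, 5]. Tests for random vectors are studied in [11], and no conditional independence test is both valid and powerful without assumptions [19]. For scalar Gaussian variables, PC is consistent in high dimensions under strong faithfulness [14].

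Partial Mantel statistics go back to [20]. Aben et al. [1] run PC on partial correlations between Gram matrices. Our Algorithm 1 is essentially their procedure, and our contribution is its guarantee. Székely and Rizzo showed that zero partial distance correlation is not equivalent to conditional independence [23]. They also found order $n^2$ degrees of freedom in a high-dimensional test of *marginal* independence [22].

The closest work on orientation is the trace method [12], from which we take the idea of a mechanism randomly oriented relative to its input. Its small-sample theory [28] covers two clusters, a noiseless linear mechanism, and $n$ proportional to $m$. For linear random neural networks, a formula corresponding to our equation (1) was derived by mean-field methods [9].

We also borrow Hermite expansions of random layers [10], cycle estimators of spectral moments [15], and orientation by higher moments [27]. The $m^{1/3}$ scale is known from [15] and from the transition between Wishart and Gaussian matrices [7, 13].

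**Notation.** Cluster $j\in\{1,\dots,k\}$ is a random vector $X_j\in\mathbb R^{m_j}$ with $m_j\le m$. We put $\tilde X_j=X_j-\mathbb EX_j$ and $\Sigma_{ji}=\mathrm{Cov}(X_j,X_i)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $k\ge2$, $0<\delta\le1/2$ and $\ell=\log(k/\delta)$. The positive constants $c,C$ may change between occurrences and depend only on the parameters $d,L,\sigma$ below.

**Graphs.** The C-DAG $H$ is acyclic with maximum degree at most $d$. We write $Pa(j)$ for the parents of $j$, and $Nd(j)$ for its non-descendants, excluding $j$. A set $R$ is *ancestral* if it contains the parents of its members. The *blanket* $Mb_R(j)$ consists of the parents of $j$, its children in $R$, and their other parents. It has at most $d^2$ members. The CPDAG of $H$ represents its ordinary Markov equivalence class [21].

## 2 Similarities: a scalar model of a system of clusters

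### 2.1 Randomly wired systems

**Definition 1 (Randomly wired system).** *Let $U_1,\dots,U_k$ be independent standard Gaussian vectors, let $L\ge1$, and let*
$$X_j=f_j\big((W_{jp}X_p)_{p\in Pa(j)},\,U_j\big),$$
*where each $f_j$ is a fixed $L$-Lipschitz map. The wiring matrices $W_{jp}$ are independent, and each cluster has one of two types:*

- ***Type G.*** *Each $W_{jp}$ is $m\times m_p$ with independent $\mathcal N(0,1/m)$ entries. There is no further restriction on $f_j$.*
- ***Type P.*** *Each $W_{jp}$ is a uniformly random signed permutation matrix, and $f_j(z,u)=\sum_pA_{jp}z_p+h_j(u)$.*

The wiring is drawn once. The learner receives $n$ independent observations of the resulting system, and knows neither the wiring nor the maps $f_j$. Means and covariances always refer to a fixed wiring.

**Example 1:** Suppose each variable in cluster $j$ is a nonlinear function of earlier variables in that cluster, its own noise, and a Gaussian-weighted sum of the parent clusters' variables. Solving these equations gives a map $f_j$, which is of type G provided it is $L$-Lipschitz. Type P covers linear systems in which a fixed pattern of edges, possibly sparse, is attached to the parent's variables in random order and with random signs.

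**Definition 2 (Regularity).** *A realized system is regular, with parameters $L$ and $\sigma>0$, if for every $j$:*

- *(R1) $X_j$ is an $L$-Lipschitz function of $(U_1,\dots,U_k)$;*
- *(R2) $\mathbb E\,|X_j-\mathbb E[X_j\mid X_{Pa(j)}]|^2\ge\sigma m$.*

When $m\ge C\ell$, all wiring matrices have norm at most 3 with probability at least $1-\delta$. Condition (R1) then holds, after enlarging $L$, if $H$ has bounded depth or the maps are sufficiently contractive in their parents. Condition (R2) forces all cluster sizes to be of order $m$.

We say that a statement holds *with confidence $1-\delta$ under* a condition if the probability that the condition holds and the statement fails is at most $\delta$. This probability covers both the wiring and the sample.

### 2.2 The Markov property of similarities

**Definition 3 (Similarities).** *For independent observations $X,X'$, the similarity of cluster $j$ is $S_j=\langle\tilde X_j,\tilde X'_j\rangle/\sqrt m$. Define*
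$$M_{ji}=\frac{\|\Sigma_{ji}\|_F^2}{m},\qquad T_{ji}=\frac{\mathrm{tr}(\Sigma_{ji}\Sigma_{ii}\Sigma_{ij})}{m},\qquad s_j=\frac{\mathrm{tr}\,\Sigma_{jj}}{m}.$$

The matrix $M$ is the covariance of $(S_1,\dots,S_k)$. The quantity $T_{ji}/\sqrt m$ is the expected product of three similarities around a triangle of observations, one from cluster $j$ and two from cluster $i$. In a regular system, $\sigma\le s_j\le L^2$ and $0\le T_{ji}\le L^2M_{ji}\le L^6$.

**Lemma 1.** *In a regular system, $\mathrm{Var}(S_j-\sum_{i\in Nd(j)}v_iS_i)\ge\sigma^2$ for all $j$ and $v$. Every principal submatrix of $M$ of size at most $d^2+2$ has its eigenvalues in $[c,C]$.*

**Theorem 1. [Markov property of similarities]** *Consider a randomly wired system with $m\ge C\ell$, and put $\eta=C\sqrt{\ell/m}$. With confidence $1-\delta$ under regularity, there are numbers $\beta_{jp}\in[0,L^2]$ such that, for all $j$ and all $i\in Nd(j)$,*
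$$\Big|M_{ji}-\sum_{p\in Pa(j)}\beta_{jp}M_{pi}\Big|\le\eta,\tag{1}$$
$$\Big|T_{ji}-\sum_{p\in Pa(j)}\beta_{jp}T_{pi}\Big|\le\eta,\tag{2}$$
$$s_j\ge\sum_{p\in Pa(j)}\beta_{jp}s_p+\sigma-\eta.\tag{3}$$

By (1), the residual $S_j-\sum_p\beta_{jp}S_p$ is almost uncorrelated with the similarity of every non-descendant. These are the covariance constraints of a linear structural equation model on $H$. Each edge contributes a single coefficient, however complicated the mechanism is. All proofs are in Appendix B.

## 3 Learning from similarities

### 3.1 Estimating $M$ and $T$

Let $N=\min(\lfloor n/6\rfloor,m)$. Pair up $6N$ observations and replace each pair by its difference divided by $\sqrt2$. This removes the mean and preserves the covariance. Split the differences into three batches, and let $Z_j^r\in\mathbb R^{N\times m_j}$ contain batch $r$ of cluster $j$. With $\hat\Sigma^r_{ji}=(Z_j^r)^\top Z_i^r/N$, set
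$$\hat M_{ji}=\frac{\mathrm{tr}(\hat\Sigma^1_{ji}\hat\Sigma^2_{ij})}{m},\qquad \hat T_{ji}=\frac{\mathrm{tr}(\hat\Sigma^1_{ji}\hat\Sigma^2_{ii}\hat\Sigma^3_{ij})}{m}.$$

**Lemma 2.** *Fix a regular system with $m\ge C\ell$, and suppose $N\ge C\sqrt\ell$. With probability at least $1-\delta$, all entries of $\hat M-M$ have absolute value at most $C\sqrt\ell/N$. If also $N^3\ge Cm\ell$, then on the same event all entries of $\hat T-T$ have absolute value at most $C\sqrt{m\ell/N^3}$.*

### 3.2 Learning the equivalence class

Write $pc(i,j\mid P)$ for the partial correlation of $S_i$ and $S_j$ given $(S_p)_{p\in P}$. The following is restricted strong faithfulness [24], imposed only on the $k\times k$ matrix $M$.

**Definition 4 ($\lambda$-faithfulness).** *A system is $\lambda$-faithful if $|pc(i,j\mid P)|\ge\lambda$ whenever $|P|\le d$, $i,j\notin P$, and one of the following holds:*

1. *$i$ and $j$ are adjacent;*
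2. *there is an unshielded triplet $\langle i,z,j\rangle$ in which $z$ is a collider in $P$ or a non-collider outside $P$.*

Condition 2 is the counterpart, for similarities, of having none of the never-connecting triplets of [4]. The target is therefore an ordinary CPDAG.

---
**Algorithm 1:** Learning the CPDAG from similarities

**Input:** observations, $d$, $\lambda$. **Output:** a partially directed graph over clusters.

1. Compute $\hat M$ and start from the complete undirected graph.
2. For each pair $i,j$, search for a set $P$ of at most $d$ other clusters whose partial correlation in $\hat M$ has absolute value below $\lambda/2$. If one exists, record it and delete $i-j$.
3. Orient each unshielded triplet as $i\to z\leftarrow j$ if $z$ is absent from the recorded set.
4. Apply Meek's rules [16].
---

**Theorem 2. [Dimension-free learning]** *Consider a randomly wired system, and let $0<\lambda\le1$. If*
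$$m\ge\frac{C\ell}{\lambda^2}\qquad\text{and}\qquad n\ge\frac{C\sqrt\ell}{\lambda},$$
*then Algorithm 1 returns the CPDAG of $H$ with confidence $1-\delta$ under regularity and $\lambda$-faithfulness.*

### 3.3 Learning every direction

Equations (1) and (2) have the same coefficients. A regression that includes a child need not have this property, which can reveal the direction of an edge.

**Definition 5 ($\gamma$-asymmetry).** *A system is $\gamma$-asymmetric if:*

- *(A1) for every $j$, each coefficient in the linear regression of $S_j$ on its parents' similarities is at least $\gamma$;*
- *(A2) for every ancestral $R$ and every $j\in R$ with a child in $R$, the coefficients $b^*$ of the regression of $S_j$ on the similarities of $P=Mb_R(j)$ satisfy $\max_{i\in P}|T_{ji}-\sum_{p\in P}b^*_pT_{pi}|\ge\gamma$.*

Some condition beyond (A1) is necessary. If $X$ is standard Gaussian and $W$ is a signed permutation, then $Y=aWX+\sqrt{1-a^2}\,U$ gives the same joint law as the reversed system with wiring $W^\top$.

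---
**Algorithm 2:** Learning the C-DAG from similarities

**Input:** observations, $d$, $L$, $\gamma$, a tolerance $t$. **Output:** a DAG over clusters.

Compute $\hat M$ and $\hat T$, and set $R=\{1,\dots,k\}$. While $R$ is nonempty:

1. By linear programming, find $j\in R$ and numbers $b_p\ge0$, for $p\in R\setminus\{j\}$, such that $\sum_pb_p\le dL^2$ and, for all $i\in R\setminus\{j\}$,
$$\Big|\hat M_{ji}-\sum_pb_p\hat M_{pi}\Big|\le t,\qquad\Big|\hat T_{ji}-\sum_pb_p\hat T_{pi}\Big|\le t.$$
Report failure if there is no solution.
2. Add $p\to j$ for each $p$ with $b_p\ge\gamma/2$, and remove $j$ from $R$.
---

**Theorem 3. [Learning the C-DAG]** *Consider a randomly wired system, and let $0<\gamma\le1$. If*
$$m\ge\frac{C\ell}{\gamma^2}\qquad\text{and}\qquad n\ge C\Big(\frac{m\ell}{\gamma^2}\Big)^{1/3},$$
*then Algorithm 2 with $t=c\gamma$ returns $H$ with confidence $1-\delta$ under regularity and $\gamma$-asymmetry.*

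Theorem 3 makes no faithfulness assumption. In a basic family, the conditions of both theorems hold generically, with margins that do not shrink as the clusters grow.

**Proposition 1.** *Fix $H$. Let $X_j=\Lambda_j^{1/2}(\sum_pw_{jp}W_{jp}X_p+U_j)\in\mathbb R^m$, with Gaussian wiring and fixed scalars $w_{jp}>0$. Suppose the spectrum of the symmetric matrix $\Lambda_j$ stays in a compact subset of $(0,\infty)$ and converges to a law with first moments $\kappa_{j1},\kappa_{j2},\kappa_{j3}$. Exclude a null set of $(w,\kappa_{\cdot1},\kappa_{\cdot2})$ and then, successively in causal order, finitely many values of each $\kappa_{j3}$. Then there are $L,\sigma,\lambda,\gamma>0$ for which the system is regular, $\lambda$-faithful and $\gamma$-asymmetric with probability tending to one as $m\to\infty$.*

## 4 Lower bounds

**Theorem 4. [Optimality of both rates]** *Let $d\ge1$, $L\ge4$, $\sigma\le2/5$, $\delta\le1/10$ and $k/\delta\ge10^4$. Let $m\ge C\ell$ be even.*

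- *(a) Let $\lambda\le1/32$. Suppose a procedure returns the skeleton of $H$, for every randomly wired system, with confidence $1-\delta$ under regularity and $\lambda$-faithfulness. Then $n\ge\sqrt\ell/(8\lambda)$.*
- *(b) Let $\gamma\le1/20$. Suppose a procedure returns $H$, for every randomly wired system, with confidence $1-\delta$ under regularity and $\gamma$-asymmetry. Then $n\ge c(m\ell)^{1/3}$, even if the procedure is given the skeleton.*

Both bounds use only linear Gaussian systems. For single Gaussian variables, the argument for (a) gives $n\ge\ell/(4\lambda^2)$. The sample size in Theorem 2 is, up to a constant, the square root of this.

In the systems used for (a), deleting one variable-level edge of typical weight $O(m^{-1/2})$ changes the law of the sample by $O(n/m)$ in Kullback–Leibler divergence. The cluster skeleton is thus learned long before such an edge is detectable.

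**Proposition 2.** *For even $m$, there are two families of linear Gaussian systems on three clusters, with deterministic wiring, that are regular and $\frac1{15}$-faithful. One family has a chain as its C-DAG and the other has a complete C-DAG. If $n=o(m^{1/3})$, the two worst-case error probabilities of any test between them sum to at least $1-o(1)$.*

## 5 Conclusions

For regular, randomly wired systems of bounded degree with $m\gtrsim\log k$, we have found the sample complexity of two discovery tasks. Under strong faithfulness, the equivalence class costs order $\sqrt{\log k}$ observations. Under edge strength and asymmetry, the full graph costs order $(m\log k)^{1/3}$.

The assumptions are substantive. Random wiring excludes aligned mechanisms, which the framework of [4] allows. Regularity excludes discrete variables and factors whose variance grows with $m$. Similarities detect only the linear component of an edge's effect, so the margin conditions exclude edges without one. The partition must be known and acyclic, and the algorithms use the margins as inputs. We have not optimized the constants or evaluated the algorithms on data.

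# Appendices

## A Additional Background

We use the following standard results. Here $x\ge1$.

**(F1) Concentration [6].** A real $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It is within $K\sqrt{2x}$ of its mean with probability at least $1-2e^{-x}$. A function of $q$ independent arguments, each of which can change it by at most $K$, is within $K\sqrt{qx}$ of its mean with the same probability.

**(F2) Norms [25].** A type G wiring matrix has norm at most 3 with probability at least $1-e^{-m/2}$. Suppose an $N\times q$ matrix has independent centered rows that are $K$-Lipschitz images of standard Gaussian vectors. Then its norm is at most $CK(\sqrt N+\sqrt q+\sqrt x)$ with probability at least $1-2e^{-x}$.

**(F3) Quadratic forms [2, Theorem 2.3].** If $Z$ is a centered $K$-Lipschitz image of a standard Gaussian vector and $A$ is fixed, then with probability at least $1-2e^{-x}$,
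$$|Z^\top AZ-\mathbb EZ^\top AZ|\le CK^2(\|A\|_F\sqrt x+\|A\|x).$$

**(F4) Mehler's formula.** Let $g$ be a square-integrable vector-valued function of independent standard Gaussian blocks $z_p$. Let $g_\alpha$ be its Hermite component of degree $\alpha_p$ in block $p$, and put $a_\alpha=\mathbb E|g_\alpha|^2$. Suppose the pairs $(z_p,z'_p)$ are independent and jointly Gaussian, with standard marginals and cross-covariance $\rho_pI$. Then
$$\mathbb E\langle g(z),g(z')\rangle=\sum_\alpha a_\alpha\rho^\alpha,\qquad\rho^\alpha=\prod_p\rho_p^{\alpha_p}.$$

**(F5) Traces [17, 8].** Put $\tau=\mathrm{tr}/m$. Let $W$ be $m\times O(m)$ with independent $\mathcal N(0,1/m)$ entries. For symmetric $A,B$ of bounded norm, write $\bar A=WAW^\top$. Wick's formula gives, in expectation and up to $O(1/m)$,
$$\tau(\bar A)=\tau(A),\qquad\tau(\bar A\bar B)=\tau(A)\tau(B)+\tau(AB),$$
$$\tau(\bar A^3)=\tau(A)^3+3\tau(A)\tau(A^2)+\tau(A^3).$$
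By Gaussian concentration, deviations of any fixed size have probability exponentially small in $m$. Moreover, independent square Gaussian matrices and independently Haar-conjugated symmetric matrices with bounded, convergent spectra are asymptotically free.

**(F6) Wishart matrices [7, 13].** Let $\mathcal W(\nu,\Psi)$ be the law of $\nu^{-1}\sum_{r\le\nu}y_ry_r^\top$ for independent $y_r\sim\mathcal N(0,\Psi)$ in $\mathbb R^n$. Let $\mathcal G(\nu)$ be the Gaussian law on symmetric matrices $\Xi$ with density proportional to $\exp(-\nu\,\mathrm{tr}\,\Xi^2/4)$. It satisfies $\mathbb E\|\Xi\|\le C\sqrt{n/\nu}$. The laws $\mathcal W(\nu,I)$ and $I+\mathcal G(\nu)$ have the same mean and covariance, and their total variation distance tends to zero if $n^3/\nu\to0$.

## B Proofs

### B.1 Proof of Lemma 1

Let $\zeta=X_j-\mathbb E[X_j\mid X_{Pa(j)}]$. It has conditional mean zero given the noises of $Nd(j)$. Put $J=\langle\zeta,\zeta'\rangle/\sqrt m$. Then $\mathbb EJS_i=0$ for $i\in Nd(j)$, and by (R2),
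$$\mathbb EJS_j=\mathbb EJ^2=\frac{\|\mathrm{Cov}\,\zeta\|_F^2}m\ge\frac{(\mathrm{tr}\,\mathrm{Cov}\,\zeta)^2}{m^2}\ge\sigma^2.$$
The variance bound follows by Cauchy–Schwarz.

Order a principal submatrix of size $q$ topologically. Its determinant is the product of the successive residual variances, so it is at least $\sigma^{2q}$. Its eigenvalues are at most $qL^4$, and hence at least $\sigma^{2q}/(qL^4)^{q-1}$. $\square$

### B.2 Proof of Theorem 1

Fix $j$ and condition on the wiring into the clusters of $Nd(j)$. This fixes their joint law. We may assume they satisfy (R1) and (R2), since otherwise the system is not regular. We drop the subscript $j$ from $W_{jp}$, $A_{jp}$ and $\beta_{jp}$.

Let $F(z)=\mathbb Ef_j(z,U_j)$, which is $L$-Lipschitz, and put
$$Y=F((W_pX_p)_p)=\mathbb E[X_j\mid X_{Pa(j)}].$$
For $i\in Nd(j)$, let $V$ be either $\tilde X_i$ or $\Sigma_{ii}^{1/2}\tilde X_i$. Consider the following seminorms on random vectors:
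$$\Phi_V(\cdot)=\|\mathrm{Cov}(\cdot,V)\|_F,\qquad\Phi_0(\cdot)=(\mathrm{tr}\,\mathrm{Cov}(\cdot))^{1/2}.$$
By (F1), $\|\mathrm{Cov}\,V\|\le L^4$. Hence each seminorm is at most $C$ times the $L^2$ norm, and each is $O(\sqrt m)$ at $X_p$.

For the two choices of $V$, the value $\Phi_V(X_q)^2$ is $mM_{qi}$ or $mT_{qi}$. Also $\Phi_V(X_j)=\Phi_V(Y)$, and (R2) for $j$ gives $ms_j\ge\Phi_0(Y)^2+\sigma m$.

It therefore suffices to find $\beta_p\in[0,L^2]$, not depending on $V$, such that each of the following holds with probability at least $1-Ce^{-x}$ for $1\le x\le m/2$:
$$\Phi_V(Y)^2=\sum_p\beta_p\Phi_V(X_p)^2+O(\sqrt{mx}),\qquad\Phi_0(Y)^2\ge\sum_p\beta_p\Phi_0(X_p)^2-C\sqrt{mx}.\tag{4}$$
A union bound over $j$ and $V$ with $x=C\ell$ then proves the theorem.

**Type P.** For each seminorm,
$$\Phi(Y)^2=\sum_{p,q}\mathrm{tr}(A_pW_pJ_{pq}W_q^\top A_q^\top),$$
where $J_{pq}$ is $\mathrm{Cov}(X_p,V)\mathrm{Cov}(V,X_q)$ or $\Sigma_{pq}$. These matrices have norm at most $C$, and $\mathrm{tr}\,J_{pp}=\Phi(X_p)^2$. We have $\mathbb EW_p=0$ and $\mathbb EW_pJW_p^\top=(\mathrm{tr}\,J/m_p)I$. The expectation of $\Phi(Y)^2$ is thus $\sum_p\beta_p\Phi(X_p)^2$, with $\beta_p=\|A_p\|_F^2/m_p\le L^2$.

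Generate $W_p$ from independent signs and the independent transpositions of a Fisher–Yates shuffle. Changing one of them alters $W_p$ by a matrix of rank and norm at most 2, and so alters $\Phi(Y)^2$ by at most $C$. Now (F1) gives (4).

**Type G.** *Step 1: normalize the parents.* Put $r_p=\sqrt{ms_p}$ and $u_p=\tilde X_p/|\tilde X_p|$, using any fixed unit vector when $\tilde X_p=0$. By (F1), $\mathbb E|\tilde X_p|$ is within $L$ of $r_p$, and
$$\mathbb E|\tilde X_p-r_pu_p|^4=\mathbb E(|\tilde X_p|-r_p)^4\le C.\tag{5}$$
For any unit vector $v$, (F1) also gives $\mathbb E\langle\tilde X_p,v\rangle^4\le C$. Thus $\mathbb E\langle u_p,v\rangle^4\le C/r_p^4$. For an independent observation, the inner product $\rho_p=\langle u_p,u'_p\rangle$ therefore satisfies
$$\mathbb E\rho_p^4\le C/m^2.\tag{6}$$

*Step 2: separate the means.* Let $\mu_p=\mathbb EX_p$, and choose a unit vector $e_p$ with $\mu_p=|\mu_p|e_p$. Take fresh independent vectors $\xi_p\sim\mathcal N(0,I/m)$ and define
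$$W_p^*=W_p(I-e_pe_p^\top)+\xi_pe_p^\top.$$
The matrices $G_p=\sqrt m\,W_p^*$ are standard Gaussian and independent of the offsets $o_p=W_p\mu_p$. We have
$$W_pX_p-(o_p+\sqrt{s_p}\,G_pu_p)=(W_p-W_p^*)\tilde X_p+W_p^*(\tilde X_p-r_pu_p).$$
Outside an event of probability $2de^{-m/2}$, all $W_p$ and $W_p^*$ have norm at most 3. The first term on the right then has $L^2$ norm at most $6L$, because $W_p-W_p^*$ has rank at most one. The second has $L^2$ norm at most $C$ by (5).

Let $g(z)$ be $F((o_p+\sqrt{s_p}z_p)_p)$ minus its mean under standard Gaussian $z$, and put $Y^*=g((G_pu_p)_p)$. The seminorms ignore constants. So, outside the same event, each of them satisfies
$$|\Phi(Y)-\Phi(Y^*)|\le C.\tag{7}$$

*Step 3: average over the wiring.* Condition on the offsets and expand $g$ as in (F4). Then $a_0=0$. Applying (F1) to each coordinate gives $\sum_\alpha a_\alpha\le Cm$.

Write $a_{(p)}$ for the weight of the component that is linear in $z_p$ and constant in the other blocks. Gaussian integration by parts gives $a_{(p)}=\|\mathbb E\,\partial_{z_p}g\|_F^2\le ms_pL^2$. Define $\beta_p=a_{(p)}/r_p^2\in[0,L^2]$.

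For fixed $u_p,u'_p$, the vectors $G_pu_p$ and $G_pu'_p$ are standard Gaussian with cross-covariance $\rho_pI$. Since $V$ is centered, $\Phi_V(Y^*)^2=\mathbb E[\langle Y^*,Y^{*\prime}\rangle\langle V,V'\rangle]$. By (F4),
$$\mathbb E_G\,\Phi_V(Y^*)^2=\sum_\alpha a_\alpha\,\mathbb E[\rho^\alpha\langle V,V'\rangle].$$
By (5), the linear term for $p$ equals
$$\beta_p\Phi_V(r_pu_p)^2=\beta_p\Phi_V(X_p)^2+O(\sqrt m).$$
For terms of degree at least two, $|\rho^\alpha|\le\sum_p\rho_p^2$. Also $\mathbb E\langle V,V'\rangle^2=\|\mathrm{Cov}\,V\|_F^2\le Cm$. By (6) and Cauchy–Schwarz, these terms contribute at most $Cm\cdot m^{-1}\cdot\sqrt m$ in total. Hence
$$\mathbb E_G\,\Phi_V(Y^*)^2=\sum_p\beta_p\Phi_V(X_p)^2+O(\sqrt m).$$

Similarly, $\Phi_0(Y^*)^2=\mathbb E|Y^*|^2-\mathbb E\langle Y^*,Y^{*\prime}\rangle$. Dropping the nonnegative terms of higher degree and using (6),
$$\mathbb E_G\,\Phi_0(Y^*)^2=\sum_\alpha a_\alpha(1-\mathbb E\rho^\alpha)\ge\sum_p\beta_p\Phi_0(X_p)^2-C\sqrt m.$$

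*Step 4: concentrate.* Since $|u_p|=1$, each $\Phi(Y^*)$ is a $C$-Lipschitz function of $G$ in Frobenius norm. Its second moment is at most $Cm$. By (F1), $\Phi(Y^*)^2$ is within $C\sqrt{mx}$ of its mean with probability at least $1-2e^{-x}$. Together with (7), this proves (4). $\square$

### B.3 Proof of Lemma 2

Take $x=C\ell$ large enough for a union bound over $O(k^2)$ events. The hypotheses allow us to assume $x\le m$ and $\sqrt x\le N\le m$.

The scaled differences are centered $L$-Lipschitz images of Gaussian vectors. By (F2), we may assume $\|Z_j^r\|\le C\sqrt m$ for all $j,r$. Apply (F3) to the stacked rows of $Z_i^r$ and $Z_j^r$. For any $A$ independent of batch $r$, with probability at least $1-2e^{-x}$,
$$|\mathrm{tr}\,A(\hat\Sigma^r_{ij}-\Sigma_{ij})|\le C\big(\|A\|_F\sqrt{x/N}+\|A\|x/N\big).\tag{8}$$

Omitting cluster indices,
$$m(\hat M-M)=\mathrm{tr}\,\hat\Sigma^1(\hat\Sigma^2-\Sigma)+\mathrm{tr}(\hat\Sigma^1-\Sigma)\Sigma.$$
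The matrix $\hat\Sigma^1/m$ has rank at most $N$ and norm at most $C/N$. Thus both $A=\hat\Sigma^1/m$ and $A=\Sigma/m$ satisfy $\|A\|\le C/N$ and $\|A\|_F\le C/\sqrt N$. Inequality (8) gives the bound $C\sqrt x/N$.

Next assume $N^3\ge mx$, and write
$$m(\hat T-T)=\mathrm{tr}\,\hat\Sigma^1\hat\Sigma^2(\hat\Sigma^3-\Sigma)+\mathrm{tr}\,\hat\Sigma^1(\hat\Sigma^2-\Sigma)\Sigma+\mathrm{tr}(\hat\Sigma^1-\Sigma)\Sigma\Sigma.$$
As before, the last two terms contribute at most $C\sqrt x/N\le C\sqrt{mx/N^3}$ to $\hat T-T$. For the first term, use
$$A=\frac{(Z_j^1)^\top KZ_i^2}{mN^2},\qquad K=Z_i^1(Z_i^2)^\top.$$
Given batch 1, the columns of $K$ are independent centered $C\sqrt m$-Lipschitz images in $\mathbb R^N$. Thus (F2) gives $\|K\|\le C\sqrt m(\sqrt N+\sqrt x)$, and (F1) gives $\|K\|_F\le C\sqrt m\,N$. Each norm of $A$ is at most $C/N^2$ times that of $K$. So the bound in (8) is at most
$$C\sqrt{mx/N^3}\,\big(1+\sqrt x/N+x/N^{3/2}\big).$$
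The bracket is at most 3, since $N^3\ge mx\ge x^2$. $\square$

### B.4 Proof of Theorem 2

Apply Theorem 1 and Lemma 2 with $\delta/2$. By Lemma 1, a partial correlation with $|P|\le d$ is a $C$-Lipschitz function of the relevant entries, in a neighborhood of $M$ of radius $c$. With sufficiently large constants, all such partial correlations are therefore estimated within $\lambda/4$.

Suppose $i,j$ are non-adjacent. We may take $i\in Nd(j)$ and put $P=Pa(j)$. Applying (1) to the members of $P$ and using Lemma 1 gives $M_{jP}M_{PP}^{-1}=\beta_{jP}+O(\eta)$. Applying (1) to $i$ then gives
$$M_{ji}-M_{jP}M_{PP}^{-1}M_{Pi}=O(\eta).$$
The residual variances are at least $c$, so $|pc(i,j\mid P)|\le C\eta<\lambda/4$. The edge is deleted.

Every recorded set has true partial correlation below $\lambda$ in absolute value. By Definition 4, no true edge is deleted, and the center of an unshielded triplet is in the recorded set exactly when it is a non-collider. The skeleton and the unshielded colliders are thus correct, and Meek's rules produce the CPDAG [16]. $\square$

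### B.5 Proof of Theorem 3

By Theorem 1 and Lemma 2 with $\delta/2$, we may assume that $\eta$ and all estimation errors are at most $t/(2+dL^2)$, and that $\eta\le\sigma/2$. The $O(\cdot)$ bounds below are entrywise, and their constants do not depend on $t$.

We show by induction that $R$ remains ancestral. If $j$ has no child in $R$, then $b_p=\beta_{jp}$, extended by zero, is feasible by (1) and (2). So the algorithm never reports failure. It remains to show that every feasible pair $(j,b)$ is correct.

*Step 1: an approximate inverse.* Restrict all matrices to $R$, and let $B=(\beta_{jp})$. Write
$$(I-B)M(I-B)^\top=\Omega+E,$$
where $\Omega$ is the diagonal part. By Lemma 1, $\sigma^2\le\Omega_{jj}\le C$. If $i$ precedes $j$ in a topological order, then $i$ and its parents lie in $Nd(j)$. Hence (1) gives $E=O(\eta)$.

By (3), $Bs\le(1-\sigma/(2L^2))s$. Since $B\ge0$ and $\sigma\le s_j\le L^2$, the row sums of $(I-B)^{-1}=\sum_rB^r$ are at most $C$. The absolute column sums of $I-B$ are at most $1+dL^2$. Therefore $\Theta=(I-B)^\top\Omega^{-1}(I-B)$ satisfies
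$$\Theta M=I+(I-B)^\top\Omega^{-1}E(I-B)^{-\top}=I+O(\eta).\tag{9}$$
The matrix $\Theta$ is symmetric with bounded entries, and its row $j$ is supported on $\{j\}\cup Mb_R(j)$.

*Step 2: feasible coefficients approximate the blanket regression.* Let $(j,b)$ be feasible. Its inequalities hold for $M$ and $T$ with tolerance $2t$. Put $P=Mb_R(j)$ and $v=e_j-b$, where $e_j$ is the coordinate vector. Then $\|v\|_1\le C$ and $Mv=\theta e_j+O(t)$ for a scalar $|\theta|\le C$. Multiplying by $\Theta$ and using (9),
$$v=\theta\,\Theta e_j+O(t).$$
In particular, $b_p=O(t)$ for $p\notin P$.

Let $v^\circ$ agree with $v$ on $\{j\}\cup P$ and vanish elsewhere. The vector $v^\circ-\theta\Theta e_j$ has at most $d^2+1$ nonzero entries, each $O(t)$. By the transpose of (9), $(Mv^\circ)_i=O(t)$ for all $i\ne j$. Taking $i\in P$ and using Lemma 1 gives $b_p=b_p^*+O(t)$ on $P$, where $b^*$ is the blanket regression.

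*Step 3: the cluster $j$ has no child in $R$.* For $i\ne j$,
$$\sum_{p\notin P}b_pM_{pi}=(Mv^\circ)_i-(Mv)_i=O(t).$$
Because $b_p\ge0$ and $0\le T_{pi}\le L^2M_{pi}$, we also have $\sum_{p\notin P}b_pT_{pi}=O(t)$. Feasibility now yields
$$T_{ji}-\sum_{p\in P}b_p^*T_{pi}=O(t)\qquad(i\in P).$$
Choose $t=c\gamma$ so that these $O(t)$ terms and those of Step 2 are below $\gamma/2$. By (A2), $j$ has no child in $R$. Thus $P=Pa(j)$, and $R\setminus\{j\}$ is ancestral. By (A1) and Step 2, $b_p\ge\gamma/2$ exactly when $p\in Pa(j)$. $\square$

### B.6 Proof of Proposition 1

Regularity holds with probability tending to one, by (F2) and the bounds on the spectra. Rotating each cluster leaves $M$ and $T$ unchanged and preserves the law of the wiring. We may therefore conjugate the $\Lambda_j$ by independent Haar matrices. By (F5), $M$ and $T$ converge in probability, and we work with their limits.

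The proof of Theorem 1 gives $\beta_{jp}=w_{jp}^2\kappa_{j1}>0$. In the limit, (1) is exact. Hence (A1) holds for some $\gamma>0$, and $M^{-1}$ equals the matrix $\Theta$ of B.5 on every ancestral set.

Put $Z=\sum_pw_{jp}W_{jp}X_p+U_j$ and $\Gamma=\mathrm{Cov}\,Z$. For $i$ earlier than $j$, put $J_i=\mathrm{Cov}(Z,X_i)\mathrm{Cov}(X_i,Z)$. These matrices are asymptotically free from $\Lambda=\Lambda_j$, and
$$M_{ij}=\tau(\Lambda J_i),\quad M_{jj}=\tau((\Lambda\Gamma)^2),\quad T_{ij}=\tau(\Lambda\Gamma\Lambda J_i),\quad T_{jj}=\tau((\Lambda\Gamma)^3).$$
The first three quantities depend on $\Lambda$ only through $\kappa_{j1}$ and $\kappa_{j2}$. The last is affine in $\kappa_{j3}$, with slope $\tau(\Gamma)^3\ge1$.

Freeness and (F5) also give
$$M_{jj}=\kappa_{j2}\tau(\Gamma)^2+\kappa_{j1}^2\big(\tau(\Gamma^2)-\tau(\Gamma)^2\big)=\kappa_{j2}\tau(\Gamma)^2+\sum_{p,q}\beta_{jp}\beta_{jq}M_{pq}.$$
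So $\Omega_{jj}=\kappa_{j2}\tau(\Gamma)^2$. Since $\tau(\Gamma)=1+\sum_pw_{jp}^2s_p$ and $s_j=\kappa_{j1}\tau(\Gamma)$, the value $\tau(\Gamma)$ depends only on $(w,\kappa_{\cdot1})$. For fixed $\kappa_{\cdot1}$, the map $(w,\kappa_{\cdot2})\mapsto(\beta,\Omega)$ is therefore a diffeomorphism onto its image. Almost every linear structural equation model is faithful [21, Theorem 3.2], which gives $\lambda>0$.

For (A2), let $q$ be the last child of $j$ in $R$, in a fixed causal order. All other members of $\{j\}\cup Mb_R(j)$ precede $q$, and
$$b_q^*=-\frac{\Theta_{jq}}{\Theta_{jj}}=\frac{\beta_{qj}}{\Omega_{qq}\Theta_{jj}}>0.$$
Thus $T_{jq}-\sum_pb_p^*T_{pq}$ is a nonconstant affine function of $\kappa_{q3}$, and it does not depend on later clusters. Each of the finitely many pairs $(R,j)$ excludes one value. Choose $\lambda$ and $\gamma$ strictly below the limiting margins. $\square$

### B.7 Proof of Theorem 4

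We first prove two lemmas.

**Lemma 3.** *Suppose $\lfloor k/2\rfloor$ independent data sets each have law $\mathbb P_0$ or $\mathbb P_1$, chosen by independent fair coins. Suppose some law $\mathbb Q$ satisfies $\mathrm{KL}(\mathbb Q\|\mathbb P_r)\le D$ for $r=0,1$. Let $\delta\le1/10$ and $k/\delta\ge10^4$. If all the coins can be recovered with probability at least $1-2\delta$, then $D\ge\ell/4$.*

*Proof.* Any test for one coin gives some answer $r$ on an event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1/2$. By data processing,
$$D\ge\tfrac12\log\frac1{\mathbb P_{1-r}(\mathcal E)}-\log2.$$
The test's average error is thus at least $e^{-2D}/8$. The posterior factorizes over the coins, so
$$e^{-3\delta}\le1-2\delta\le(1-e^{-2D}/8)^{\lfloor k/2\rfloor}.$$
Since $\lfloor k/2\rfloor\ge k/3$, this gives $e^{2D}\ge k/(72\delta)\ge\sqrt{k/\delta}$. $\square$

**Lemma 4.** *Let $p$ and $q$ be the densities of $\mathcal W(\nu,\Psi)$ and $\mathcal G(\nu)$, with $\nu\ge2n$. There is an odd polynomial $\psi$ such that, whenever $\|\Xi\|,\|\Psi-I\|\le\varepsilon\le1/4$,*
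$$\log\frac{q(\Xi)}{p(\Psi+\Xi)}\le\psi(\Xi,\Psi-I)+C\Big(\frac{n^3}\nu+\nu n\varepsilon^4+n^2\varepsilon^2\Big).$$

*Proof.* Put $a=\nu/2$, and let $y$ range over $0,\frac12,\dots,\frac{n-1}2$. The Wishart density satisfies
$$\log p(\Psi+\Xi)=\log p_0+a\big[\log\det(I+\Psi^{-1}\Xi)-\mathrm{tr}\,\Psi^{-1}\Xi\big]-\tfrac{n+1}2\log\det(\Psi+\Xi),$$
where $p_0=a^{an}e^{-an}\pi^{-n(n-1)/4}/\prod_y\Gamma(a-y)$.

Expand in $\Xi$ and $\Psi-I$. The bracket is $-\mathrm{tr}\,\Xi^2/2$, plus a cubic form, plus $O(n\varepsilon^4)$. The last log-determinant is a linear form plus $O(n\varepsilon^2)$. The quadratic term cancels against $\log q$.

It remains to compare $p_0$ with $q(0)=(a/2\pi)^{n/2}(a/\pi)^{n(n-1)/4}$. Stirling's bound $\Gamma(z)\le\sqrt{2\pi}\,z^{z-1/2}e^{-z+1/(12z)}$ gives
$$\frac{q(0)}{p_0}\le\prod_y\Big(1-\frac ya\Big)^{a-y-1/2}e^{\,y+\frac1{12(a-y)}}\le\exp\sum_y\Big(\frac{y(y+1/2)}a+\frac1{12(a-y)}\Big)\le e^{Cn^3/\nu}.\qquad\square$$

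In both parts of the theorem, we arrange the clusters in $\lfloor k/2\rfloor$ independent pairs $(X,Y)$, adding an isolated standard Gaussian cluster if $k$ is odd. A fair coin chooses the model of each pair. We will check that each pair satisfies the required conditions outside an event of probability $Ce^{-cm}$. Since $m\ge C\ell$, the procedure then recovers all the coins with probability at least $1-2\delta$, and Lemma 3 applies.

A connected pair has the form
$$Y=\sqrt\beta\,WX+\sqrt{1-\beta}\,U$$
with Gaussian wiring. Let $K_X$ and $K_Y$ be the $n\times n$ Gram matrices of the observations, divided by $m$. Given the observations of $X$, and averaging over $W$, the $m$ columns of the data matrix of $Y$ are independent $\mathcal N(0,\Psi)$, where
$$\Psi=I+\beta(K_X-I).$$

**Part (a).** Let $X$ be standard Gaussian. Under $\mathbb P_1$, take $\beta=4\lambda\le1/8$. Under $\mathbb P_0$, there is no edge and $Y=U$.

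If $\|W\|\le3$ and $\|W\|_F^2\ge m/2$, the connected pair is regular, with $M_{XX}=1$, $M_{XY}\ge\beta/2$ and $M_{YY}\le(1+8\beta)^2\le4$. Since $M$ is block diagonal over the pairs, the system is $\lambda$-faithful.

Using $z-\log(1+z)\le z^2$ for $z\ge-1/2$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac m2\,\mathbb E\big[\mathrm{tr}(\Psi-I)-\log\det\Psi\big]\le\frac{m\beta^2}2\,\mathbb E\|K_X-I\|_F^2=\frac{\beta^2n(n+1)}2.$$
Lemma 3 with $\mathbb Q=\mathbb P_1$ gives $16\lambda^2n^2\ge\ell/4$, as required. For a scalar Gaussian pair with correlation $\lambda$, one can take $D=n\lambda^2$. This gives the comparison stated in section 4.

**Part (b).** Take $\beta=3/5$. Let $X$ be centered Gaussian with Haar-distributed eigenvectors and eigenvalues $7/4$ and $1/4$, each of multiplicity $m/2$. The procedure's guarantee holds for each choice of eigenvectors, and so also on average. Call the resulting law of the data $\mathbb P_0$. Obtain $\mathbb P_1$ by exchanging the two clusters.

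The pair is regular when $\|W\|\le3$. The first three spectral moments of $\Sigma_{XX}$ are $1$, $\kappa_2=25/16$ and $\kappa_3=43/16$. By (F5), the relevant quantities concentrate at
$$M_{XX}=\kappa_2,\qquad M_{XY}=\beta\kappa_2,\qquad M_{YY}=1+\beta^2\kappa_2=\kappa_2,$$
$$T_{XY}=\beta(\kappa_2+\beta\kappa_3)=1.905,\qquad T_{YY}=1+3\beta^2\kappa_2+\beta^3\kappa_3=3.268.$$
Both regression coefficients are $3/5$, and $|T_{XY}-\frac35T_{YY}|=0.0558>1/20$. So $\gamma$-asymmetry holds outside an event of probability $Ce^{-cm}$.

Both laws are invariant under separate rotations of the two clusters. Hence $(K_X,K_Y)$ is sufficient for the coin, and we regard $\mathbb P_0,\mathbb P_1$ as laws of this pair. We may assume $n\le cm$ for a small constant $c$, since otherwise the conclusion is immediate. Under $\mathbb P_0$,
$$K_X=I+\tfrac78\Xi_1+\tfrac18\Xi_2,\qquad K_Y=\Psi+\Xi_3.\tag{10}$$
Here $I+\Xi_1$ and $I+\Xi_2$ are independent with law $\mathcal W(m/2,I)$. Given them, $\Psi+\Xi_3$ has law $\mathcal W(m,\Psi)$.

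To construct $\mathbb Q$, instead draw $\Xi_1,\Xi_2\sim\mathcal G(m/2)$ and $\Xi_3\sim\mathcal G(m)$ independently, and use (10). The off-diagonal entries of $K_X$ have variance $\kappa_2/m$. Those of $K_Y$ have variance $(\beta^2\kappa_2+1)/m=\kappa_2/m$. Diagonal variances are twice as large. Thus $(K_X,K_Y)$ is exchangeable. It is also independent of $\Xi_1-7\Xi_2$.

Now condition on the event
$$\max\big(\|K_X-I\|,\ \|K_Y-I\|,\ \|\Xi_1-7\Xi_2\|\big)\le C\sqrt{n/m},$$
which has probability at least $1/2$ for large $C$. Let $\mathbb Q$ be the resulting law of $(K_X,K_Y)$. It is still exchangeable, and the conditioned law of $(\Xi_1,\Xi_2,\Xi_3)$ is invariant under a joint change of sign.

Apply Lemma 4 to the three density factors, with $\varepsilon=C'\sqrt{n/m}\le1/4$. The odd polynomials have mean zero, and conditioning multiplies the Gaussian density by at most 2. By data processing and exchangeability,
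$$\mathrm{KL}(\mathbb Q\|\mathbb P_1)=\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le\log2+Cn^3/m.$$
Lemma 3 gives $Cn^3/m\ge\ell/4-\log2\ge\ell/8$. $\square$

### B.8 Proof of Proposition 2

The first system is the chain described in section 1. The second consists of $m$ independent complete triplets with unit variances. In each, the correlations of $(X_a,Z_a)$, $(Z_a,Y_a)$ and $(X_a,Y_a)$ are $1/2$, $1/2$ and $1/\sqrt8$. Each family is obtained by applying all separate rotations to the three clusters.

Both families are regular with $L=4$ and $\sigma=2/5$. They share the matrix $M$ with unit diagonal and off-diagonal entries $1/4,1/4,1/8$. All its correlations and partial correlations are at least $1/15$.

Choose the rotations independently from Haar measure, so that the three Gram matrices are sufficient. In each system, split the triplets into two homogeneous halves. The Gram matrices are then a linear function of two independent $3n\times3n$ matrices with law $\mathcal W(m/2,I)$.

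By (F6), their joint law is within $o(1)$ in total variation of the Gaussian law with the same first two moments. Each normalized Gram matrix has mean $I$. Entry $(a,b)$ of cluster $i$ has covariance $(1+\mathbf 1_{a=b})M_{ij}/m$ with the same entry of cluster $j$, and entries at different unordered positions are uncorrelated. The two Gaussian laws therefore coincide. So the two mixtures are at total variation distance $o(1)$, which proves the claim. $\square$

## C Complexity Analysis

Neither algorithm forms an $m\times m$ matrix. With $K_j^{rs}=Z_j^r(Z_j^s)^\top$,
$$\hat M_{ji}=\frac{\mathrm{tr}(K_i^{12}K_j^{21})}{mN^2},\qquad\hat T_{ji}=\frac{\mathrm{tr}(K_i^{12}K_i^{23}K_j^{31})}{mN^3}.$$
Both matrices can thus be computed in $O(kmN^2+k^2N^2)$ operations. Algorithm 1 then evaluates $O(k^{d+2})$ partial correlations of bounded order. Algorithm 2 solves at most $k^2$ linear programs, each with $O(k)$ variables and constraints.
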